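# Adversarial Online Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—How far can an adversary push online PCA, which truncates its decomposition after every update, from the answer that batch PCA would give? We determine when truncation is safe. For an $r$-dimensional subspace of $\mathbb R^d$, suppose that the ratio of the $r$-th to the $(r+1)$-th eigenvalue of the data seen so far never falls below $R$. The critical value of $R$ has order $\log(r+1)\log d$. Above it, the incremental SVD follows batch PCA on every stream, whatever its length, order or conditioning. Below it, some streams drive the two estimates to a right angle, even if the algorithm stores $d/2$ directions. If outliers are instead limited in total energy, we find the worst-case error exactly: no sequence of them does more harm than one optimally placed outlier. This yields the exact fraction of outliers at which subspace tracking breaks down.**

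## I. Introduction

When data arrive over time, Principal Component Analysis (PCA) is commonly computed by the incremental singular value decomposition (SVD). One stores a few leading directions, appends the new datum, updates the decomposition, and drops the weakest direction. Each step loses very little. However, the losses are never recovered, and an adversary can try to make them add up.

Pimentel-Alarcón, Biswas and Solís-Lemus [1] found the worst that can happen in one step. If the inliers have smallest singular value $\lambda>1$, their formula for the largest tilt caused by a unit outlier simplifies to $\frac12\arcsin(1/\lambda^2)$. They then applied this attack repeatedly to a subspace tracker, and observed that a small fraction of outliers can seriously degrade it. This leaves open what the worst *stream* can do.

One might expect the error to grow with the number of truncations, as the existing worst-case bounds do. We show that it does not, provided the signal stays above the noise by a factor of order $\log(r+1)\log d$. Batch PCA needs only a constant factor, and we show that both logarithms are necessary online.

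Each logarithm comes from a different attack. While the estimate is slightly tilted, a datum can carry signal and still be orthogonal to the estimate, so it is thrown away. Moving the tilt through many noise directions makes this cheap, which accounts for $\log d$. In addition, leading the estimate around a closed loop rotates the stored directions inside the true subspace. Such rotations can focus many small losses on a single direction, which accounts for $\log(r+1)$.

These attacks spread a large total energy over many directions. If the total energy is limited, the one-step formula of [1] turns out to be the exact worst case over all streams.

*Organization of the paper*

Section II gives the model and the two theorems, and Section III compares them with earlier work. Section IV derives the phase transition of the tracking experiment in [1]. All proofs are in Section V.

## II. Model and Main Results

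A *stream* is a sequence of real matrices $Y_1,\dots,Y_n$ with $d$ rows. Typically $Y_1$ is an initial data set and the other blocks are single columns. Write $\lambda_i(\cdot)$ for the $i$-th largest eigenvalue, $\|\cdot\|$ for the spectral norm, and $\angle$ for the largest principal angle. Fix $1\le r\le k<d$.

**Batch PCA** forms $C_t=\sum_{i\le t}Y_iY_i^\top$ and returns the span $X_t$ of its $r$ leading eigenvectors.

**Online PCA** stores $k$ directions. It starts from $M_0=0$ and computes
$$M_t=\big[M_{t-1}+Y_tY_t^\top\big]_k,$$
where $[\cdot]_k$ retains the $k$ leading eigenpairs, with ties broken arbitrarily. It returns the span $Z_t$ of the $r$ leading eigenvectors of $M_t$. Rescaling $M_t$ between updates is equivalent to reweighting the blocks, so forgetting factors are covered as well.

Define the signal and noise levels
$$s_t=\lambda_r(C_t),\qquad \varepsilon_t=\lambda_{r+1}(C_t).$$

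**Definition 1 (Running ratio).** *A stream has running ratio at least $R$ if $s_t>0$ and $s_t\ge R\,\varepsilon_t$ for every $t$.*

This condition involves no distribution and no bound on magnitudes, and it allows $X_t$ to drift or jump. Some condition at intermediate times is needed, because a direction that arrives late and in small pieces is discarded however large its total energy [10].

Write $\ell_m=\log_2(4m)$. Our main result is the following.

**Theorem 1.**

*(i) Suppose the running ratio is at least $R\ge 2^{14}\ell_r\ell_d$, and let $K=8+128\,\ell_d^2/R$. Then for every $t$,*
$$\|C_t-M_t\|\le K\varepsilon_t,\qquad \sin\angle(Z_t,X_t)\le 2\sqrt K\,\frac{\varepsilon_t}{s_t}.$$

*(ii) There are absolute constants $c_0,d_0>0$ with the following property. Whenever $d\ge d_0$ and $r\le k\le d/2$, there is a stream with running ratio at least $c_0\ell_r\ell_d$, whose blocks after the first are single columns, such that*
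$$\angle(Z_n,X_n)=\pi/2.$$

Under (i), the bound on the sine never exceeds $1/(16\sqrt R)$. If also $R\ge\ell_d^2$, then $M_t$ approximates $C_t$ in spectral norm within a constant factor of the best rank-$r$ approximation, at all times. We have not optimized the constants.

**Remark 1.** *The failure in (ii) is not caused by drift. In our construction there is one fixed $r$-dimensional subspace $X$, with projector $P$ and $P_\perp=I-P$, such that*
$$\lambda_r(PC_tP)\ge c_0\ell_r\ell_d\,\|P_\perp C_tP_\perp\|\quad\text{for all }t,$$
*and yet $\angle(Z_n,X)=\pi/2$.*

Our second result charges the adversary for total energy.

**Theorem 2.** *Let $X$ be an $r$-dimensional subspace. Suppose each column of the stream is either an inlier, which lies in $X$, or an arbitrary outlier. Let $\sigma_t>0$ be the $r$-th singular value of the inliers received up to time $t$, and let $E_t$ be the sum of the squared norms of the outliers received up to time $t$. If $E_t\le\kappa\sigma_t^2$ for all $t$, with $\kappa<1$, then*
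$$\angle(Z_t,X)\le\tfrac12\arcsin\kappa\quad\text{for all }t.$$
*Equality is attained with a single outlier.*

Thus the adversary gains nothing by splitting an outlier into pieces, adapting them to the estimate, or interleaving them with inliers.

## III. Related Work

For **batch PCA**, the formula of [1] is an extremal case of the Davis–Kahan $\sin2\Theta$ theorem [2] in its semidefinite form [3]. Optimal modifications of a data matrix are studied in [4]. These results involve no intermediate truncation.

The **incremental SVD** appears in [5, 6], among many other places. The analysis closest to ours is that of Chahlaoui, Gallivan and Van Dooren [7], who bound the subspace error through the norm of the matrix of all discarded vectors. Summing the individual losses only gives $\|C_t-M_t\|\le t\,\varepsilon_t$. Other analyses also accumulate the truncation errors [8], or lose a factor at each level of merging [9]. Frequent Directions [10] modifies the update and works on all streams, but its guarantee is of order $\sum_{i>r}\lambda_i(C_t)/(k-r)$, which can be of order $d\varepsilon_t/(k-r)$. To our knowledge, Theorem 1 is the first worst-case spectral guarantee for the unmodified method that is independent of the stream length and polylogarithmic in the dimension.

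For **adversarial streams**, Price and Xun [11] show that a randomly initialized variant of Oja's algorithm finds the top eigenvector if the final ratio exceeds a constant times $\log n\log d$. Kacham and Woodruff [12] give a nearly logarithmic lower bound for Oja's algorithm. Our hypothesis is stronger than that of [11] in that it constrains every time. In exchange, it covers a deterministic algorithm, every rank and every length, and it has a matching lower bound.

Several of our tools are classical. Lemma 1 is a finite form of the triangular truncation estimates of [13, 14], and a related dyadic argument appears in [11]. Equation (5) is the dynamical low-rank approximation of Koch and Lubich [15]. The rotation in Lemma 3 is a geometric phase [16]. The way we focus these rotations is analogous to Cooper's bound state [17].

## IV. The Tracking Experiment

We now analyze the experiment of [1], with noiseless inliers and a start at the population covariance. Inliers are i.i.d. unit vectors in $X$. Their second moment matrix $\Gamma$ has $\gamma:=\lambda_r(\Gamma)>0$. At each step, independently with probability $p$, the adversary supplies a unit vector of its choice instead of an inlier.

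The tracker has $k=r$ and starts from $M_0=\lambda^2\Gamma/\gamma$. After each update it is rescaled so that $\lambda_r(M_t)=\lambda^2$. Set
$$\kappa=\frac{p}{(1-p)\gamma},\qquad \varphi^\star=\begin{cases}\frac12\arcsin\kappa,&\kappa<1,\\ \pi/2,&\kappa>1.\end{cases}$$

**Corollary 1.** *Fix the inlier distribution, $p$ with $\kappa\ne1$, and $\delta>0$. Let $\lambda\to\infty$, with $n/\lambda^2\to\infty$ and $\log n=o(\lambda^2)$. Against any adaptive adversary,*
$$\max_{t\le n}\angle(Z_t,X)\le\varphi^\star+\delta$$
*with probability tending to one. An adversary who repeats one suitable outlier makes this maximum exceed $\varphi^\star-\delta$ with probability tending to one.*

The worst error therefore rises to $\pi/4$ and then jumps to $\pi/2$ at
$$p^\star=\frac{\gamma}{1+\gamma}.$$
For isotropic inliers, $p^\star=1/(r+1)$.

## V. Proofs

We use the factored form of the update. Write $M_t=\mathbf Z_t\mathbf Z_t^\top$, where $\mathbf Z_t\in\mathbb R^{d\times k}$ has orthogonal columns of nonincreasing norm. The SVD provides an orthogonal matrix $O_t$ and a discarded block $D_t$ with
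$$[\mathbf Z_{t-1}\ \ Y_t]\,O_t=[\mathbf Z_t\ \ D_t],\qquad D_t^\top\mathbf Z_t=0. \tag{1}$$
Consequently
$$C_t-M_t=\sum_{i\le t}D_iD_i^\top,\qquad \|D_t\|^2=\lambda_{k+1}(M_{t-1}+Y_tY_t^\top)\le\varepsilon_t. \tag{2}$$

### A. Proof of Theorem 1(i)

The idea is to express the signal lost by truncation through the Gram matrix of the discarded vectors. This bounds the total loss in terms of itself.

For a matrix whose rows and columns are partitioned into the same consecutive blocks, let $\operatorname{tri}(G)$ be its strictly upper block triangular part.

**Lemma 1.** *If $0\preceq G\preceq I$ and $\operatorname{tr}G\le m$ with $m\ge1$, then $\|\operatorname{tri}(G)\|\le\ell_m$.*

*Proof.* We show by induction that $\operatorname{tr}G\le2^j$ implies $\|\operatorname{tri}(G)\|\le j+1$. For $j=0$, use $\|\operatorname{tri}(G)\|\le\|G\|_F\le\operatorname{tr}G$.

For $j\ge1$, choose a diagonal block such that the blocks before it, and the blocks after it, each carry at most half of the trace. Then $\operatorname{tri}(G)$ is the direct sum of the triangular parts of these two groups, plus two rectangles. The direct sum has norm at most $j$. Each rectangle is a submatrix of $G-I/2$, so it has norm at most $1/2$. □

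Since $\ell_r\le\ell_d$, the hypothesis on $R$ gives
$$K\ell_r^2/R\le2^{-10},\qquad R\ge2K+32. \tag{3}$$
Let $\mu_t=\|C_t-M_t\|$, with $\mu_0=0$. We assume $\mu_t\le K\varepsilon_t$ for $t<n$ and prove it for $t=n$. Put $\varepsilon=\varepsilon_n$, and note that $\varepsilon_t$ is nondecreasing. If $\varepsilon=0$, nothing has been discarded. Otherwise, (2) gives the preliminary bound $\mu_n\le(K+1)\varepsilon\le2K\varepsilon$.

*Step 1: a starting time.* Let $t_0$ be the first time with $\varepsilon_{t_0}\ge\varepsilon/8$. Then $\mu_{t_0}\le(K/8+1)\varepsilon$. By Weyl's inequality and (3),
$$\lambda_r(M_{t_0})-\varepsilon\ \ge\ R\varepsilon/8-\mu_{t_0}-\varepsilon\ \ge\ R\varepsilon/16 .$$

*Step 2: following a direction through the updates.* Take $w_{t_0}\in\mathbb R^k$ supported on the first $r$ coordinates. For $t>t_0$, define
$$\begin{bmatrix}w_t\\p_t\end{bmatrix}=O_t^\top\begin{bmatrix}w_{t-1}\\0\end{bmatrix},$$
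and let $z_t=\mathbf Z_tw_t$ for $t\ge t_0$. By (1),
$$z_{t-1}=z_t+D_tp_t,\qquad D_t^\top z_t=0,\qquad \|w_{t-1}\|^2=\|w_t\|^2+\|p_t\|^2 .$$
Since $\|D_t\|^2\le\varepsilon$, the quantity $\|z_t\|^2-\varepsilon\|w_t\|^2$ is nondecreasing in $t$. By Step 1 it starts at no less than $R\varepsilon\|w_{t_0}\|^2/16$. Stacking the $p_t$ into one vector $\mathbf p$, we obtain
$$\|w_n\|^2+\|\mathbf p\|^2=\|w_{t_0}\|^2\le\frac{16}{R\varepsilon}\|z_n\|^2. \tag{4}$$
In particular, the map $w_{t_0}\mapsto z_n$ is injective, so its range $V$ has dimension $r$.

*Step 3: the loss on $V$.* Let $D=[D_{t_0+1}\cdots D_n]$ and $G=D^\top D$. Multiplying $z_t=z_n+\sum_{i>t}D_ip_i$ by $D_t^\top$ gives the key identity
$$D^\top z_n=-\operatorname{tri}(G)\,\mathbf p .$$
We have $DD^\top\preceq C_n-M_n\preceq C_n$. Hence the $r$ leading eigenvalues of $G$ are at most $2K\varepsilon$, the others are at most $\varepsilon$, and at most $d$ are nonzero. Applying Lemma 1 to these two spectral parts separately gives
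$$\|\operatorname{tri}(G)\|\le(2K\ell_r+\ell_d)\,\varepsilon .$$
Use (4), and add the loss incurred up to time $t_0$. For every $z\in V$ we get
$$z^\top(C_n-M_n)z\le B\varepsilon\|z\|^2,\qquad B:=\frac K8+1+\frac{16(2K\ell_r+\ell_d)^2}{R}.$$

*Step 4: the remaining directions.* For $v\in X_n^\perp$, both $v^\top M_nv$ and $v^\top(C_n-M_n)v$ are at most $\varepsilon\|v\|^2$. For $z=\mathbf Z_nw_n\in V$, (4) gives
$$|v^\top z|\le\|\mathbf Z_n^\top v\|\,\|w_n\|\le\frac4{\sqrt R}\|v\|\|z\|\le\frac12\|v\|\|z\|.$$
Therefore $\mathbb R^d=V\oplus X_n^\perp$, and $\|z\|^2+\|v\|^2\le2\|z+v\|^2$. The Cauchy–Schwarz inequality and (3) now yield
$$\frac{\mu_n}{\varepsilon}\le2(B+1)\le\frac K4+\Big(4+\frac{64\ell_d^2}{R}\Big)+\frac{256K^2\ell_r^2}{R}\le\frac K4+\frac K2+\frac K4 .$$
This closes the induction.

*Step 5: the angle.* Let $U$ and $N$ be orthonormal eigenbases of $Z_n$ and $X_n^\perp$, so that $M_nU=U\Theta$ and $C_nN=N\Lambda$. Then
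$$N^\top U\,\Theta-\Lambda N^\top U=-N^\top(C_n-M_n)U .$$
Since $C_n-M_n\succeq0$, the right side has norm at most $\sqrt{\varepsilon\cdot K\varepsilon}$. Since $\Theta\succeq(s_n-K\varepsilon)I$ and $\|\Lambda\|\le\varepsilon$, the left side has norm at least $(s_n/2)\|N^\top U\|$. Finally, $\|N^\top U\|=\sin\angle(Z_n,X_n)$. □

### B. Proof of Theorem 1(ii)

We build the attack in continuous time for $k=r$, and treat larger $k$ at the end. Fix an $r$-dimensional subspace $X$ with projector $P$.

A *path* consists of piecewise smooth controls $D(\tau)\in\mathbb R^{d\times2}$ and $F(\tau)\in\mathbb R^{r\times2}$ on a compact interval, together with continuous states $U(\tau)\in\mathbb R^{d\times r}$ and $W(\tau)\succ0$, such that
$$U'=-DF^\top,\qquad U^\top D=0,\qquad W'=-FF^\top .$$
Initially $U$ is an orthonormal basis of $X$ and $W=I$. Then $U^\top U=I$ throughout. Define
$$M=UW^{-1}U^\top,\qquad L=\int_0^\tau DD^\top,\qquad C=M+L .$$
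These play the roles of the stored, lost and total covariance.

**Lemma 2.** *Along a path, $C$ is nondecreasing. There are streams, consisting of an orthonormal basis of $X$ followed by arbitrarily small single columns, whose $C_t$ and $M_t$ (with $k=r$) approximate $C$ and $M$ uniformly to any accuracy.*

*Proof.* Let $Y=UW^{-1}F-D$, $S=YY^\top$ and $Q=I-UU^\top$. Differentiating gives $C'=S$ and
$$M'=S-QSQ. \tag{5}$$
The map $[\cdot]_r$ is smooth near each positive semidefinite $M$ of rank $r$. Its derivative there is $S\mapsto S-QSQ$, where $Q$ projects onto $\ker M$.

Feeding the two columns of $\sqrt\delta\,Y(\tau)$ therefore changes $M$ by $\delta(S-QSQ)+O(\delta^2)$, uniformly near the path. This is a consistent one-step method for (5), so it converges uniformly as $\delta\to0$, by Gronwall's inequality. The matrices $C_t$ are Riemann sums for $C$. □

The next lemma supplies the two basic moves. For an integer $m\ge1$, let
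$$h=\frac1{2\pi}\sum_{j=1}^m\frac1j .$$

**Lemma 3.** *Suppose $U$ spans $X$. Fix a $2m$-dimensional subspace of $X^\perp$, and $\eta,w>0$ with $\eta w\le1$. Provided $W$ stays positive definite, the path can be continued by either of the following loops. At the end of each, $U$ spans $X$ again, and $P_\perp LP_\perp$ has increased by at most $\eta$ times the projector onto the chosen subspace.*

*(a) **Hiding.** For a unit vector $e\in\mathbb R^r$: $U$ is unchanged, $W$ decreases by $w\,ee^\top$, and $PLP$ increases by at least $(\eta h)^2w\,(Ue)(Ue)^\top$.*

*(b) **Turning.** For a plane in $\mathbb R^r$ with projector $\Pi$: $W$ decreases by $w\Pi$, and $U$ is multiplied on the right by any prescribed rotation of that plane through an angle of at most $\eta hw$.*

*Proof.* Identify the chosen subspace with $\mathbb C^m$. For $0\le\tau\le2\pi$, let
$$\nu(\tau)=a\Big(\frac{\mathrm e^{\mathrm ij\tau}-1}{j}\Big)_{j=1}^m,\qquad a^2=\frac{\eta w}{4\pi^2},\qquad \rho^2=\frac w{2\pi}.$$
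This curve starts and ends at $0$, and $\|\nu\|^2\le1/6$. Put $\xi=\sqrt{1-\|\nu\|^2}$ and
$$b=\operatorname{Im}(\nu^*\nu')=a^2\sum_{j=1}^m\frac{1-\cos j\tau}{j}\ge0,\qquad\text{so that}\quad\int_0^{2\pi}b=\eta hw .$$
In both loops the columns of $P_\perp D$ will be $\nu'/\rho$ and $\mathrm i\nu'/\rho$, up to sign. Their total energy along a unit vector $v\in\mathbb C^m$ is
$$\rho^{-2}\int_0^{2\pi}|v^*\nu'|^2=2\pi a^2/\rho^2=\eta,$$
as claimed.

(a) Let $x=Ue$. Move $Ue$ along $u=\xi x+\nu$, and keep $U$ fixed on $e^\perp$. Use the controls
$$F=\rho\,[\,e\ \ \ 0\,],\qquad D=\rho^{-1}\big[-u'\ \ \ \ \mathrm i\nu'+(b/\xi)\,x\,\big].$$
The real inner product of $\nu$ and $\mathrm i\nu'$ is $-b$, so both columns of $D$ are orthogonal to $U$. Both columns of $PD$ are multiples of $x$. The second contributes the energy
$$\rho^{-2}\int_0^{2\pi}(b/\xi)^2\ge\frac{(\eta hw)^2}{2\pi\rho^2}=(\eta h)^2w .$$

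(b) Let $e,f$ be an orthonormal basis of the plane, and identify the initial vectors $Ue,Uf$ with $1,\mathrm i\in\mathbb C$. In $\mathbb C\oplus\mathbb C^m$, set
$$u=(\xi \mathrm e^{-\mathrm i\vartheta},\nu),\qquad \vartheta'=b/\xi^2,\qquad \vartheta(0)=0 .$$
Then $u^*u'=0$. Move $Ue$ and $Uf$ along $u$ and $\mathrm iu$, with controls $F=\rho[\,e\ \ f\,]$ and $D=-\rho^{-1}[\,u'\ \ \mathrm iu'\,]$.

The result is a rotation through $\vartheta(2\pi)\ge\eta hw$. Decreasing $a$ gives every smaller angle, by continuity. Replacing $f$ by $-f$ reverses the orientation. □

*Parameters.* Let $m=\lfloor\sqrt d/32\rfloor$ and $q=\lfloor r^{1/4}\rfloor$, and define
$$(R,S_0)=\begin{cases}(h/3,\ 1),&q=1,\\ (h\ln q/16,\ 16q),&q\ge2.\end{cases}$$
For large $d_0$ we have $R\ge4$, and $R$ is at least an absolute constant times $\ell_r\ell_d$. In both cases,
$$S_0h^2\ge8R^2. \tag{6}$$
Reserve in $X^\perp$ a family of $4q^2$ mutually orthogonal subspaces of dimension $2m$, and $k-r+1$ further orthogonal directions. These fit, because $8q^2m\le d/4\le d-k-1$.

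Call $\lambda_r(PCP)$ the *signal* and $\|P_\perp CP_\perp\|$ the *noise*. Both are nondecreasing, and the signal starts at $1$. At the end of a loop the noise equals $\|P_\perp LP_\perp\|$. So it suffices to compare the signal before each loop with the noise after it.

*Stage 1: focusing the loss.* If $q=1$, skip this stage and let $z$ be any unit vector in $X$. Otherwise, set
$$N=4q^2,\qquad q'=q^2-q+1,\qquad w=\frac{q'}{2N}.$$
Since $2q'\le r$, we can identify a subspace of $\mathbb R^r$ with $\mathbb C^{q'}$. For $l=0,\dots,N$, define the unit vectors
$$\zeta_l=\frac1{\sqrt\Sigma}\Big(\frac{\mathrm e^{2\pi\mathrm ijl/N}}{\sin(\pi j/N)}\Big)_{j=q}^{q^2},\qquad \Sigma=\sum_{j=q}^{q^2}\frac1{\sin^2(\pi j/N)}\le\sum_{j\ge q}\frac{N^2}{4j^2}\le8q^3 .$$

Let $\Delta_l=\zeta_{l+1}-\zeta_l$, and let $\Pi_l$ project onto the real plane $\mathbb C\Delta_l$. Every coordinate of $\Delta_l$ has modulus $2/\sqrt\Sigma$. By orthogonality of characters,
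$$\|\Delta_l\|^2=\frac{4q'}\Sigma,\qquad w\sum_{l<N}\Pi_l=\tfrac12I\ \text{ on }\mathbb C^{q'}. \tag{7}$$
Using $\tan\theta\le4\theta/\pi$ on $[0,\pi/4]$, we also get
$$J:=\operatorname{Im}(\zeta_l^*\zeta_{l+1})=\frac2\Sigma\sum_{j=q}^{q^2}\cot\frac{\pi j}N\ge\frac{2q^2\ln q}{\Sigma}.$$

The vectors $\zeta_l$ and $\zeta_{l+1}$ have the same component orthogonal to $\mathbb C\Delta_l$. Moreover,
$$\Delta_l^*\zeta_l=-\tfrac12\|\Delta_l\|^2-\mathrm iJ,\qquad \Delta_l^*\zeta_{l+1}=\tfrac12\|\Delta_l\|^2-\mathrm iJ .$$
Hence a rotation of $\mathbb C\Delta_l$ takes $\zeta_l$ to $\zeta_{l+1}$, and its angle is
$$2\arctan\frac{\|\Delta_l\|^2}{2J}\le\frac{2q'}{q^2\ln q}=\frac{hw}{R}.$$

Let $z=U(0)\zeta_0$. Perform $N$ turning loops with $\eta=1/R$, each in its own reserved subspace, so that $U^\top z$ runs through $\zeta_0,\zeta_1,\dots,\zeta_N=\zeta_0$. By (7), $W$ stays positive definite and ends with $W\zeta_0=\zeta_0/2$. The noise is at most $1/R$.

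Since $(U^\top z)'=-FD^\top z$, the Cauchy–Schwarz inequality shows that loop $l$ increases $z^\top Lz$ by at least $\|\Delta_l\|^2/w$. In total,
$$z^\top Lz\ge\frac{8N^2}{\Sigma}\ge16q=S_0 .$$

*Stage 2: amplifying the loss.* In both cases, $e=U^\top z$ is now an eigenvector of $W$ with eigenvalue at least $1/2$. Using $D=0$, make $W$ very small on $e^\perp$. This just feeds inliers orthogonal to $z$, and it lets us arrange
$$PCP\succeq S_0\,zz^\top+5R\,(P-zz^\top). \tag{8}$$
Indeed, for $q\ge2$ we have $z^\top Cz>S_0$, so enough energy orthogonal to $z$ absorbs the cross terms. For $q=1$ there are no cross terms.

Let $S_i=2^iS_0$. For $i=1,2,\dots$, as long as $S_{i-1}<5R$, perform a hiding loop on $e$ in the first reserved subspace, with
$$\eta=S_{i-1}/R,\qquad w=2^{-i-2}.$$
Here $\eta w\le1$. By (6), the loop adds at least
$$(\eta h)^2w=S_{i-1}\frac{S_0h^2}{8R^2}\ge S_{i-1}$$
along $z$. So after loop $i$, (8) holds with $S_i$ in place of $S_0$. During that loop the signal is at least $S_{i-1}$, and the noise is at most
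$$\frac{1+S_0+\dots+S_{i-1}}R\le\frac{2S_{i-1}}R .$$

Thus the signal is at least $R/2$ times the noise along the whole path. At the end, the signal is at least $5R$ and the noise is at most $10$. The weights in Stage 2 sum to at most $1/4$, so $W$ still has an eigenvalue of at least $1/4$. Therefore $\lambda_r(M)\le4$.

*Stage 3: the last outlier.* The signal is always at least $1$, so Lemma 2 gives a stream whose signal is always at least $R/3$ times its noise, and which ends with $\lambda_r(M_t)<5$.

If $k>r$, add to the first block $k-r$ of the unused reserved directions, each with energy $1/R$. Choose the discretization so fine that all its later columns have squared norm below $1/R$. The added directions then occupy the spare slots permanently, and the rest evolves as for $k=r$.

Finally, append one column $y$ with $\|y\|^2=5$ in the last reserved direction. The signal is still at least $R/3$ times the noise. The vector $y$ is an eigenvector of both $M_n$ and $C_n$, with eigenvalue $5$. It lies in $Z_n$ because $5>\lambda_r(M_{n-1})$. It is orthogonal to $X$, and also to $X_n$ because $5<s_n$.

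By the Courant–Fischer theorem, $s_t$ is at least the signal and $\varepsilon_t$ is at most the noise. This proves (ii) and Remark 1. □

**Remark 2.** *For any $R\ge2$, a single hiding loop with $\eta=1/R$ and $w=1/2$ loses energy at least $h^2/(2R^2)$ at noise level at most $1/R$. Hence the term $\ell_d^2/R$ in $K$ has the correct order.*

### C. Proof of Theorem 2

We find a family of linear inequalities that certifies a small angle and that truncation can only strengthen. Fix $\varphi\in(0,\pi/4]$. For unit vectors $x\in X$ and $e\in X^\perp$, define
$$H_{x,e}=\sin2\varphi\,(xx^\top-P_\perp)-\cos2\varphi\,(xe^\top+ex^\top).$$
This matrix has norm one. Write $\langle H,N\rangle=\operatorname{tr}(HN)$.

**Lemma 4.** *Let $N\succeq0$ satisfy $\langle H_{x,e},N\rangle>0$ for all $x,e$, and let $Z$ be spanned by $r$ leading eigenvectors of $N$. Then $\angle(Z,X)<\varphi$, and $v^\top H_{x,e}v\le0$ for all $v\perp Z$ and all $x,e$.*

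*Proof.* Suppose $\psi=\angle(Z,X)>0$. Principal vectors for this angle provide $x,e$ such that
$$u=x\cos\psi+e\sin\psi\in Z,\qquad \bar u=-x\sin\psi+e\cos\psi\in Z^\perp .$$
Then $u^\top N\bar u=0$ and $g:=u^\top Nu-\bar u^\top N\bar u\ge0$. Since $\operatorname{tr}(P_\perp N)\ge e^\top Ne$,
$$0<\langle H_{x,e},N\rangle\le g(\sin2\varphi\cos2\psi-\cos2\varphi\sin2\psi)=g\sin(2\varphi-2\psi).$$
This forces $\psi<\varphi$.

Now take $v\perp Z$ and arbitrary $x,e$. Put $\alpha=|x^\top v|$ and $\beta=\|P_\perp v\|$. Then $\alpha\le\beta\tan\varphi$, and
$$v^\top H_{x,e}v\le(\alpha^2-\beta^2)\sin2\varphi+2\alpha\beta\cos2\varphi .$$
The right side increases with $\alpha$ and vanishes at $\alpha=\beta\tan\varphi$. □

Choose $\varphi\le\pi/4$ with $\sin2\varphi>\kappa$. For every $H=H_{x,e}$,
$$\langle H,C_t\rangle\ge\sigma_t^2\sin2\varphi-E_t>0 .$$
Assume inductively that $\langle H,D_iD_i^\top\rangle\le0$ for all $H$ and all $i<t$. Then Lemma 4 applies to
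$$M_{t-1}+Y_tY_t^\top=C_t-\sum_{i<t}D_iD_i^\top .$$
It gives $\angle(Z_t,X)<\varphi$. Since the columns of $D_t$ are orthogonal to $Z_t$, it also continues the induction. Letting $\varphi$ decrease to $\frac12\arcsin\kappa$ proves the bound.

For equality we use the outlier of [1]. Let $x$ be the weakest inlier direction, with energy $\sigma^2$. An outlier of energy $\kappa\sigma^2$ in the direction $x\cos\theta+e\sin\theta$ produces a tilt $\psi$ with
$$\tan2\psi=\frac{\kappa\sin2\theta}{1+\kappa\cos2\theta}.$$
At $\cos2\theta=-\kappa$, this gives $\sin2\psi=\kappa$. □

### D. Proof of Corollary 1

*Upper bound.* Only $\kappa<1$ needs proof. Take $\varphi\in(\varphi^\star,\pi/4)$, and let $\beta=(1-p)\gamma\sin2\varphi-p>0$. On $X$, define $B_t=\sin2\varphi\,y_ty_t^\top$ if the datum $y_t$ is an inlier, and $B_t=-I$ otherwise.

The $B_t$ are i.i.d., have norm at most one, and satisfy $\mathbb EB_t\succeq\beta I$. Apply Hoeffding's inequality entrywise, with a union bound over at most $n^2$ windows. With probability tending to one, the average of the $B_t$ over every window of at least $\beta\lambda^2/16$ steps is $\succeq\beta I/2$. We work on this event, with $\lambda$ large.

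Suppose Lemma 4 applied at all updates before time $t$. Fix $H=H_{x,e}$, and put
$$f_i=\langle H,M_i\rangle,\qquad g_i=f_{i-1}+y_i^\top Hy_i\ \ge\ f_{i-1}+x^\top B_ix .$$
Each rescaling factor lies in $[1-\lambda^{-2},1]$, so $f_i\ge(1-\lambda^{-2})g_i$ for $i<t$. Also $f_0\ge\beta\lambda^2$.

Let $j<t$ be the last index with $f_j\ge\beta\lambda^2/4$. For $j+1<i<t$ we have $g_i\le\beta\lambda^2/2$, so rescaling costs at most $\beta/2$ at these steps. Consequently
$$g_t\ \ge\ \frac{\beta\lambda^2}4-2+\sum_{j+1<i\le t}\Big(x^\top B_ix-\frac\beta2\Big)\ \ge\ \frac{\beta\lambda^2}8-2\ >\ 0 .$$
Here the sum is nonnegative over a long window, and at least $-\beta\lambda^2/8$ over a short one. So Lemma 4 applies at time $t$ as well, and $\angle(Z_t,X)<\varphi$ for all $t\le n$.

*Lower bound.* Take unit vectors $x,e$ with $\Gamma x=\gamma x$ and $e\perp X$. Let the adversary repeat a unit vector $y$ in their span, and set $S=(1-p)\Gamma+p\,yy^\top$. Up to a scalar factor, the tracker follows
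$$\widetilde M_t=\big[\widetilde M_{t-1}+\lambda^{-2}\lambda_r(\widetilde M_{t-1})\,y_ty_t^\top\big]_r,\qquad \widetilde M_0=\Gamma/\gamma .$$
Expand this as in Lemma 2. Over $O(\lambda^2)$ steps, the martingale error is $O(1/\lambda)$ in probability. By Gronwall's inequality, the iterates converge in probability on bounded intervals to the solution of $M'=\lambda_r(M)(S-QSQ)$. Since $\lambda_r(M)\ge1$, this is a time change of (5) that reaches every finite time.

Equation (5) decouples. On $X\cap x^\perp$ the matrix $M$ grows linearly. In the span of $x$ and $e$ it equals $\omega uu^\top$, where $u(0)=x$ and
$$\omega'=u^\top Su\le1,\qquad u'=\omega^{-1}(I-uu^\top)Su .$$
Since $\int\omega^{-1}=\infty$, the vector $u$ converges to the leading eigenvector of $xx^\top+\kappa yy^\top$, provided that eigenvector is not orthogonal to $x$.

If $\kappa<1$, the outlier at the end of Section V-C makes the limiting angle equal to $\varphi^\star$. If $\kappa>1$, taking $y$ close to $e$, but not equal to it, makes the limiting angle arbitrarily close to $\pi/2$. □
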